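\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dv}{div}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathcal T}}

\begin{document}
\frenchspacing

\title[A closed string with several loads]
{Asymptotic control theory for a closed string with several loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the damping of a homogeneous closed string by finitely many bounded point loads. The loads are called balanced if, after antipodal ones are merged, there remain either one load or two loads of equal strength. The main result is that for balanced loads the dry friction is optimal up to an additive constant. For every initial state of finite energy and at every time, the slope and the velocity differ by at most three times the largest strength from those of the reachable state of least energy, which also has the least amplitude. For unbalanced loads there are states on which every passive control loses a fixed fraction of the minimum time. This strengthens the theorem of Fedorov and Ovseevich on one load and even states, and determines the configurations to which it extends. For one load and even states we also find the exact minimum time of the complete stop, and a saturated friction law that attains it.
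\end{abstract}

\maketitle

\section{Introduction}

The reachable set records everything that a control can achieve in a given time. A feedback can therefore be judged by comparing the state it produces with the best state of this set. For an oscillating system with bounded control a natural candidate is the dry friction, which opposes the velocity with the greatest admissible force.

Fedorov and Ovseevich~\cite{FO} derived the dry friction from the asymptotic theory of reachable sets for even motions of a closed string with one load. They introduced a norm $\rho$ that approximates the minimum time needed to stop the motion. Their main result \cite[Theorem~6]{FO} says that under the dry friction
\begin{equation}\label{old}
 \frac{\rho(0)-\rho(T)}{T}=1+O\Big(\frac1T+\frac1{\min\{\rho(0),\rho(T)\}}\Big),
\end{equation}
and that no control does asymptotically better. For the same system, Lokutsievskiy and Ovseevich~\cite{LO} treated the case where the displacement is also prescribed. They found the asymptotics of the minimum time and an asymptotically optimal control, and considered it unlikely that the minimum time itself can be found explicitly \cite[Section~2]{LO}.

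\subsection{Problem statement}

We consider the equation
\begin{equation}\label{string}
 f_{tt}=f_{xx}+\sum_{j=1}^m u_j(t)\,\delta(x-x_j),\qquad |u_j|\le\mu_j,
\end{equation}
on the circle $\T=\R/2\pi\Z$. The points $x_j$ are distinct, and the \emph{strengths} $\mu_j$ are positive. We put $\mu=\max\mu_j$ and $M=\sum\mu_j$. The initial state $(f_0,f_1)=(f,f_t)|_{t=0}$ is any element of $H^1(\T)\times L_2(\T)$. The goal is to stop the motion, that is, to make $f_x=f_t=0$. The \emph{amplitude} of a state is $\operatorname{ess\,sup}(|f_x|+|f_t|)$. The dry friction is the law
\begin{equation}\label{friction}
 u_j(t)\in-\mu_j\sign v_j(t),\qquad v_j(t)=\frac{d}{dt}f(x_j,t),
\end{equation}
where $\sign0=[-1,1]$.

We group the loads into \emph{classes} $b=x_j \bmod\pi$, so that a class consists of one load or of two antipodal ones. Let $M_b$ be the total strength of the class $b$. The loads are \emph{balanced} if $M_b\ge M/2$ for every class. This means that there is one class, or there are two classes of equal strength. For example, two equal loads at arbitrary points are balanced.

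The main result is Theorem~\ref{main}. Let $f$ be the motion under the dry friction, and let $f^*$ be a motion with the same initial state and the least possible energy at time $T$. For balanced loads,
\begin{equation}\label{new}
 |f_x-f^*_x|+|f_t-f^*_t|\le3\mu\qquad\mbox{at time $T$, for almost all }x .
\end{equation}
The constant does not depend on the initial state, on $T$, or on the positions of the loads. The motion $f^*$ also has the least possible amplitude at time $T$. Hence the dry friction reaches the amplitude $R+3\mu$ no later than any control can reach the amplitude $R$. Estimate~\eqref{new} implies~\eqref{old} and its analogues for balanced loads (Theorem~\ref{radius}). It also holds for one load at any interior point of a string with fixed or free ends (Corollary~\ref{ends}).

The balance condition is necessary. Without it there are arbitrarily large states for which the dry friction, and indeed every control with $u_jv_j\le0$ for all $j$, needs at least $1+\varepsilon$ times the minimum stopping time even to reach a bounded amplitude (Theorem~\ref{unbalanced}). Finally, in the setting of \cite{FO,LO}, with one load and even states, we find the exact minimum time and an optimal control for all three terminal manifolds of \cite{FO}, including the complete stop (Theorem~\ref{exact}).

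Several lines of earlier work are related to ours. Explicit open-loop optimal controls for a string driven at its boundary can be found in \cite{Eichenauer,GL}. Chitour, Marx and Mazanti~\cite{CMM} described the motion under set-valued damping at one end, including the dry friction. The role of the arithmetic of the positions in linear problems with point actuators is studied in \cite{AHT,AS}. In \cite{AS} it enters through circle rotations, as it does here.

We also use ideas from total variation denoising. The minimality property in Theorem~\ref{best} is a continuous version of a known property of finite graphs \cite{KSS}. The total variation flow is given by the taut string construction in one dimension \cite{Steidl}, while the corresponding statement fails on general graphs \cite{KSS}. These facts suggest our dichotomy, but they do not give~\eqref{new}. The string has inertia, and at a sticking load its waves are reflected without loss.

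\subsection{Structure}

In Section~\ref{sec:model} we rewrite the string equation as a transport process on a network. Section~\ref{sec:reach} describes the reachable sets and their best states. In Section~\ref{sec:existence} we construct the motion under the dry friction, and in Section~\ref{sec:proof} we prove the main result. Section~\ref{sec:features} treats the decrease of $\rho$, unbalanced loads, and strings with ends. Section~\ref{sec:exact} contains the exact solution for one load, and Section~\ref{sec:conclusion} concludes.

\section{String as a network}\label{sec:model}

Let $X=\T\times\{+,-\}$ with the Lebesgue measure. We call its points \emph{sites}, and regard the site $(y,\pm)$ as the characteristic that has the position $y\mp t$ at time $t$. Define the function $g(t)$ on $X$ by
\[
 g(y,\pm;t)=(f_x\pm f_t)(y\mp t,t).
\]
It determines the state up to a constant displacement. Every $g\in L_2(X)$ with zero integral corresponds to a state. The amplitude equals $\|g\|_\infty$, and the energy equals $\frac14\|g\|_2^2$.

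By~\eqref{string}, we have $(\partial_t\mp\partial_x)(f_x\pm f_t)=\pm\sum u_j\delta(x-x_j)$. Thus the value at a site changes only when the site passes a load. At time $t$ the load $j$ adds $u_j(t)$ to the value at $(x_j+t,+)$ and subtracts $u_j(t)$ from the value at $(x_j-t,-)$.

For $y\in\T$ and a class $b$, let the \emph{edge} $e=(y,b)$ join the sites
\[
 e^+=(y,+),\qquad e^-=(2b-y,-).
\]
Every site lies on exactly one edge of each class. We say that at time $t$ the load $j$ \emph{acts} on the edge $(x_j+t,\,x_j\bmod\pi)$. Let the \emph{flux} $Z_T(e)$ be the sum of the values $u_j(t)$ over all actions on $e$ during $[0,T)$. Let the \emph{capacity} $r_T(e)$ be the corresponding sum of the $\mu_j$. Then
\begin{equation}\label{motion}
 g(T)=g(0)+\dv Z_T,
\end{equation}
where $\dv Z(y,+)=\sum_bZ(y,b)$ and $\dv Z(y,-)=-\sum_bZ(2b-y,b)$. Each load acts on each edge of its class once per period $2\pi$, so
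\begin{equation}\label{capacity}
 \lfloor T/2\pi\rfloor M_b\le r_T(y,b)\le\lceil T/2\pi\rceil M_b .
\end{equation}
We fix finite Borel representatives of $g(0)$ and of the controls. Then~\eqref{motion} defines $g$ at every site and every time.

Denote the values arriving at the load $j$ by $\xi_j(t)=g(x_j+t,+;t)$ and $\eta_j(t)=g(x_j-t,-;t)$. Extend the controls by zero to $t<0$. By~\eqref{motion},
\begin{equation}\label{delay}
 \xi_j(t)-\eta_j(t)=g(x_j+t,+;0)-g(x_j-t,-;0)+{\sum_{l,k}}'u_l\big(t-|x_j-x_l-2\pi k|\big),
\end{equation}
where $k\in\Z$ and the prime omits the term with zero delay. By the d'Alembert formula, $f(x,t)$ is the sum of the free solution and of
\[
 \frac12\sum_{l,k}\int_0^{t-|x-x_l-2\pi k|}u_l(s)\,ds .
\]
Hence $f(x_j,\cdot)$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{velocity}
 v_j=\tfrac12(\xi_j-\eta_j+u_j).
\end{equation}

\section{The reachable sets}\label{sec:reach}

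Every measurable $Z$ with $|Z|\le r_T$ is the flux of an admissible control: take $u_j(t)=\mu_jZ(e)/r_T(e)$, where $e$ is the edge acted on. The states reachable at time $T$ therefore form the set $g(0)+D(T)$, where
\[
 D(T)=\{\dv Z:\ |Z|\le r_T\}.
\]
This set is convex and weakly compact in $L_2(X)$.

\subsection{The norm $\rho$}

Put
\[
 \rho(g)=\inf\{R\ge0:\ g=\dv Z,\ |Z(y,b)|\le RM_b/2\pi\}\in[0,\infty].
\]
A finite infimum is attained, by weak compactness. We write $\rho(t)=\rho(g(t))$. The bounds~\eqref{capacity} hold for every time interval of length $T$. Hence $\rho(t)$ differs by at most $2\pi$ from the minimum time needed to stop the string from its state at time $t$. For the same reason, if $\rho(0)<\infty$, then under any admissible control
\begin{equation}\label{lip}
 |\rho(t)-\rho(t')|\le|t-t'|+2\pi .
\end{equation}
For one unit load at $0$ and an even state we get $\rho=2\pi\|f_x+f_t\|_\infty$, which is the norm in~\eqref{old}.

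\subsection{The best reachable state}

Let $g^*_T$ be the unique element of $g(0)+D(T)$ with the least $L_2$-norm. Write $g_T^*=g(0)+\dv Z^*$, where $|Z^*|\le r_T$.

\begin{theorem}[cf.~\cite{KSS}]\label{best}
For almost every edge $e$ with $g_T^*(e^+)\ne g^*_T(e^-)$,
\begin{equation}\label{kkt}
 Z^*(e)=r_T(e)\sign\big(g_T^*(e^-)-g_T^*(e^+)\big).
\end{equation}
The state $g^*_T$ minimizes $\int_X\Phi(g)$ over $g(0)+D(T)$ for every convex $\Phi:\R\to\R$. It also minimizes $\|g\|_p$ for all $1\le p\le\infty$.
\end{theorem}

\begin{proof}
For $\psi\in L_2(X)$ we have
\begin{equation}\label{parts}
 \int_X\psi\dv(Z-Z^*)=\sum_b\int_\T\big(Z(e)-Z^*(e)\big)\big(\psi(e^+)-\psi(e^-)\big)\,dy .
\end{equation}
For $\psi=g_T^*$ this is nonnegative whenever $|Z|\le r_T$, which gives~\eqref{kkt}.

Let $\Phi$ be convex and Lipschitz, and put $\psi=\Phi'(g_T^*)$, where $\Phi'$ is the right derivative. Since $\Phi'$ is nondecreasing, \eqref{kkt} shows that the integrand on the right of~\eqref{parts} is nonnegative. Hence for every reachable $g$,
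\[
 \int_X\Phi(g)-\int_X\Phi(g^*_T)\ge\int_X\psi\,(g-g_T^*)\ge0 .
\]
A general convex function is an increasing limit of convex Lipschitz ones. For the norms take $\Phi(s)=|s|^p$, or $\Phi(s)=(|s|-R)_+$ if $p=\infty$.
\end{proof}

\section{Existence of the motion}\label{sec:existence}

For $c\ge0$ let $\sat_c$ be the projection of $\R$ onto $[-c,c]$. Considering the cases $v_j>0$, $v_j=0$ and $v_j<0$ in~\eqref{velocity}, we see that~\eqref{friction} is equivalent to
\begin{equation}\label{rule}
 u_j=\sat_{\mu_j}(\eta_j-\xi_j).
\end{equation}

\begin{theorem}\label{existence}
For any loads and any initial state of finite energy, the system \eqref{string}, \eqref{friction} has a unique solution for $t\ge0$. For any two solutions and any $1\le p\le\infty$, the norm $\|g(t)-\tilde g(t)\|_p$ is nonincreasing.
\end{theorem}

\begin{proof}
All delays in~\eqref{delay} are at least some $d>0$. Therefore~\eqref{rule} determines the controls successively on $[0,d)$, $[d,2d)$, and so on. This gives existence and uniqueness.

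For two solutions, let $\alpha=\xi_j-\tilde\xi_j$ and $\beta=\eta_j-\tilde\eta_j$. By~\eqref{rule}, $u_j-\tilde u_j=\theta(\beta-\alpha)$ with some $\theta\in[0,1]$. The action thus replaces $(\alpha,\beta)$ by
\[
 \big((1-\theta)\alpha+\theta\beta,\ \theta\alpha+(1-\theta)\beta\big),
\]
which does not increase the $\ell_p$-norm of the pair. During a time interval shorter than $d$ each site takes part in at most one action, and the sites are paired by reflections, which preserve the measure. Integration over the pairs completes the proof.
\end{proof}

In particular, the amplitude is nonincreasing. The case $p=2$ answers the question on contraction in the energy norm raised in \cite[Appendix~III]{FO}. From now on we use the representatives of the dry-friction controls for which~\eqref{rule} holds at every $t\ge0$.

\section{Optimality up to a constant: proof}\label{sec:proof}

We first describe the idea. With two classes the network splits into chains. Along a chain, the primitive of any reachable state lies in a tube around the primitive of the initial state, and the best state corresponds to the taut string in this tube. If the loads are balanced, the string has a static equilibrium in which the two classes pull in opposite directions at full strength. Adding this equilibrium turns the dry friction into a sorting process, in which large values travel along the chain in one direction only. We follow a large value backward in time, in the spirit of generalized characteristics~\cite{Dafermos}. This produces a straight line that serves as a barrier for the taut string.

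\subsection{Chains}\label{chains}

Suppose that there are two classes of equal strength. After a rotation the loads are at $0,a,\pi,\pi+a$, where $0<a<\pi$. Denote their strengths by $\alpha_1,\beta_1,\alpha_2,\beta_2$, giving strength zero to a missing load. Then $\alpha_1+\alpha_2=\beta_1+\beta_2$.

For $y\in\T$ consider the \emph{chain} of sites
\[
 s_{2k}=(y+2ka,+),\qquad s_{2k+1}=(-y-2ka,-),\qquad k\in\Z .
\]
It is periodic if $a/\pi$ is rational. The sites $s_i$ and $s_{i+1}$ are joined by an edge $e_i$, of class $0$ for even $i$ and of class $a$ for odd $i$. The actions on $e_i$ take place at the times
\begin{equation}\label{times}
 t\in y+ia+\pi\Z .
\end{equation}
In particular, adjacent edges are never acted on simultaneously.

Fix $T>0$. Discarding a null set of $y$, we assume that $0$ and $T$ are not among the times~\eqref{times}, and that the relation $g_T^*=g(0)+\dv Z^*$ and the first assertion of Theorem~\ref{best} hold along the whole chain.

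Write $g_i(t)=g(s_i;t)$ for the motion under the dry friction, and put $g_i^*=g^*_T(s_i)$, $r_i(t)=r_t(e_i)$. Choose numbers $h_i(0)$ with $h_i(0)-h_{i-1}(0)=g_i(0)$, and define
\[
 h_i(t)=h_i(0)+(-1)^iZ_t(e_i),\qquad h_i^*=h_i(0)+(-1)^iZ^*(e_i).
\]
Then $g_i=h_i-h_{i-1}$ and $g^*_i=h^*_i-h^*_{i-1}$. Both $h_i(T)$ and $h_i^*$ lie in the interval
\begin{equation}\label{tube}
 [\,h_i(0)-r_i(T),\ h_i(0)+r_i(T)\,].
\end{equation}
Condition~\eqref{kkt} becomes
\begin{equation}\label{taut}
 h_i^*=h_i(0)+r_i(T)\sign(g^*_{i+1}-g^*_i)\qquad\mbox{if }g^*_{i+1}\ne g^*_i .
\end{equation}
By~\eqref{rule}, an action of strength $c$ on $e_i$ adds $\sat_c(g_{i+1}-g_i)$ to $h_i$, the argument being taken just before the action.

Let $\kappa$ take the values $0$, $\beta_1$, $\beta_1-\alpha_2$, $\alpha_1$ on the arcs $(0,a)$, $(a,\pi)$, $(\pi,\pi+a)$, $(\pi+a,2\pi)$. By the balance condition, its jumps at $0,a,\pi,\pi+a$ are $-\alpha_1,\beta_1,-\alpha_2,\beta_2$. Any two of its values differ by at most $\mu$. We add a constant so that
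\[
 0\le\kappa\le\mu .
\]
Let $\kappa_i(t)$ be the value of $\kappa$ at the position of the site $s_i$. At an action of strength $c$ on $e_i$, the sites $s_i$ and $s_{i+1}$ cross the load in opposite directions. The site $s_i$ moves to the left for even $i$ and to the right for odd $i$. In both cases,
\begin{equation}\label{swap}
 \kappa_{i+1}-\kappa_i=c\ \mbox{ before the action, and the action interchanges $\kappa_i$ and $\kappa_{i+1}$.}
\end{equation}

\subsection{Formal proof}

\begin{lemma}\label{barrier}
Fix $i\in\Z$. Put $\theta=g_i(T)-3\mu$ and $L(n)=h_i(T)+(n-i)\theta$. There is $l\ge i$ such that
\[
 h_n(T)\ge L(n)\quad\mbox{for }i\le n\le l,\qquad h_l(0)-r_l(T)\ge L(l).
\]
\end{lemma}

\begin{proof}
Choose $W_n(0)$ with $W_n(0)-W_{n-1}(0)=\kappa_n(0)$, and put $W_n(t)=W_n(0)+r_n(t)$. By~\eqref{swap}, the equality $W_n-W_{n-1}=\kappa_n$ is preserved by every action. Define
\[
 w_n=h_n+W_n,\qquad\gamma_n=w_n-w_{n-1}=g_n+\kappa_n .
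\]
Again by~\eqref{swap}, an action of strength $c$ on $e_n$ adds to $w_n$ the amount
\begin{equation}\label{sort}
 c+\sat_c(\gamma_{n+1}-\gamma_n-c)=\min\{2c,\ (\gamma_{n+1}-\gamma_n)_+\}.
\end{equation}
Thus every $w_n$ is a nondecreasing step function of time.

Let $\Gamma=\gamma_i(T)$, so that $\Gamma\ge g_i(T)$. We construct times $T=t_i>t_{i+1}>\dots>0$ such that $w_n$ is continuous at $t_n$ and $\gamma_n(t_n-)\ge\Gamma$. Suppose that $t_n$ is given. If $w_n$ is constant on $[0,t_n]$, we stop and put $l=n$. Otherwise let $t_{n+1}$ be the time of the last nonzero jump of $w_n$ before $t_n$.

On the interval $(t_{n+1},t_n)$ the function $w_n$ is constant and $w_{n-1}$ is nondecreasing. Hence $\gamma_n(t_{n+1}+)\ge\gamma_n(t_n-)\ge\Gamma$. The functions $w_{n\pm1}$ are continuous at $t_{n+1}$. By~\eqref{sort}, the positive jump of $w_n$ at $t_{n+1}$ exceeds neither $(\gamma_{n+1}-\gamma_n)(t_{n+1}-)$ nor $2\mu$. The first bound gives
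\[
 \gamma_{n+1}(t_{n+1}-)\ge\gamma_n(t_{n+1}+)\ge\Gamma ,
\]
so the construction can be continued. The second bound gives
\begin{equation}\label{step}
 w_{n+1}(t_{n+1})-w_n(t_n)=\gamma_{n+1}(t_{n+1}+)\ge\Gamma-2\mu .
\end{equation}
For $n>i$ we have $t_n-t_{n+1}\ge\pi-a$ by~\eqref{times}, so the construction stops.

Sum the inequalities~\eqref{step} and subtract $W_n(T)\le W_i(T)+(n-i)\mu$. For $i\le n\le l$ we obtain
\[
 w_n(t_n)-W_n(T)\ge h_i(T)+(n-i)(\Gamma-3\mu)\ge L(n).
\]
The left side is at most $w_n(T)-W_n(T)=h_n(T)$. For $n=l$ it equals $w_l(0)-W_l(T)=h_l(0)-r_l(T)$.
\end{proof}

\begin{theorem}\label{main}
Let the loads be balanced, and let $g(t)$ be the motion under the dry friction from any initial state of finite energy. Then for all $T\ge0$,
\[
 \|g(T)-g_T^*\|_\infty\le3\mu .
\]
If there is only one class, $3\mu$ can be replaced by $\mu/2$.
\end{theorem}

\begin{proof}
\emph{Two classes.} Take a chain as in Section~\ref{chains}, and suppose that $g_i^*<\theta=g_i(T)-3\mu$ for some $i$. We claim that
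\begin{equation}\label{right}
 h^*_i\ge h_i(T).
\end{equation}
Take $l$ from Lemma~\ref{barrier}. Let $n$ be the largest index in $[i,l]$ such that $g^*_i,\dots,g^*_n$ are all at most $\theta$. If $n=l$, then $h_n^*\ge h_l(0)-r_l(T)\ge L(n)$. If $n<l$, then $g^*_{n+1}>\theta\ge g^*_n$. In this case~\eqref{taut} shows that $h^*_n$ is the upper end of the interval~\eqref{tube}, so $h_n^*\ge h_n(T)\ge L(n)$. In both cases
\[
 h_i^*+(n-i)\theta\ge h_n^*\ge L(n)=h_i(T)+(n-i)\theta ,
\]
which proves~\eqref{right}.

Now reverse the chain by putting
\[
 \hat g_n=g_{-n},\qquad\hat h_n=-h_{-n-1},\qquad\hat r_n=r_{-n-1},\qquad\hat\kappa_n=\mu-\kappa_{-n},
\]
and similarly for $g^*$ and $h^*$. This preserves the rule for the jumps of $h$, the bounds on $\kappa$, and the properties \eqref{tube}--\eqref{swap}. The action times keep the form~\eqref{times}, with $\pi-a$ in place of $a$. Therefore~\eqref{right} applies to the reversed chain at the index $-i$, and gives $h^*_{i-1}\le h_{i-1}(T)$. Together with~\eqref{right} this yields $g_i^*\ge g_i(T)$, a contradiction.

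As $y$ varies, the sites $s_0$ and $s_1$ cover $X$. Hence $g(T)\le g_T^*+3\mu$ almost everywhere. Changing the sign of the initial state gives $g(T)\ge g_T^*-3\mu$.

\emph{One class.} The edges are disjoint, and every control preserves $g(e^+)+g(e^-)$. Let $d=g(e^-)-g(e^+)$. For the best state at time $t$ this difference is
\[
 d^*(t)=d(0)-\sat_{2r_t(e)}d(0).
\]
Under the dry friction an action of strength $c$ replaces $d$ by $d-2\sat_cd$, which never increases $|d|$. We have $d=d^*$ until the first action with $|d|<2c$. After that action $d^*=0$ and $|d|\le c$. So at both ends of the edge $|g-g^*_T|=\frac12|d-d^*|\le\mu/2$.
\end{proof}

For one load the constant $\mu/2$ is attained when $d(0)=\mu$. Theorems~\ref{best}--\ref{main} give the following comparison with all other controls.

\begin{corollary}\label{compare}
Let the loads be balanced. Let $g$ be the motion under the dry friction, and $\tilde g$ the motion from the same state under any admissible control. Then for all $T\ge0$ and $1\le p\le\infty$,
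\[
 \|g(t)\|_p\le\|\tilde g(T)\|_p+3\mu(4\pi)^{1/p}\qquad\mbox{for }t\ge T .
\]
In particular, if the string can be stopped at time $T$, then under the dry friction its amplitude is at most $3\mu$ from time $T$ on.
\end{corollary}

\section{Consequences and limitations}\label{sec:features}

\subsection{Decrease of the norm $\rho$}

By~\eqref{lip}, every control satisfies $\rho(T)\ge\rho(0)-T-2\pi$. The dry friction attains this rate in the following cases.

\begin{theorem}\label{radius}
Consider the motion under the dry friction with balanced loads.
\begin{enumerate}
\item Let all $x_j-x_l$ be integer multiples of $\pi/q$, where $q$ is a positive integer, and let $\rho(0)<\infty$. Then for all $T\ge0$,
\[
 \big|\rho(T)-(\rho(0)-T)_+\big|\le(2+3q)\pi .
\]
\item Let there be two classes with $a/\pi$ irrational. Let $g(0)=\lambda\dv Z$, where $Z$ is a fixed continuous function with $\dv Z\ne0$. Then, as $\lambda\to+\infty$,
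\[
 \rho(T)=\rho(0)-T+o(\lambda)\qquad\mbox{uniformly for }0\le T\le\rho(0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Only the upper bounds need a proof. Put $N=\lfloor T/2\pi\rfloor$. With one class we have $\rho(g)=2\pi\|g\|_\infty/M$ whenever $\rho(g)<\infty$, and $\|g_T^*\|_\infty\le(\|g(0)\|_\infty-NM)_+$. Theorem~\ref{main} then gives $\rho(T)\le(\rho(0)-T)_++3\pi$.

Let there be two classes. Put $\nu=M/2\ge\mu$ and $R=\nu\rho(0)/2\pi$. Write $g(0)=\dv Z^0$ with $|Z^0|\le R$, and choose $h_n(0)=(-1)^nZ^0(e_n)$. Then $(-1)^nh_n(T)$ are the values of the flux $Z^0+Z_T$, whose divergence is $g(T)$. We claim that on almost every chain
\begin{equation}\label{maxpr}
 \mbox{either $h^*$ is constant, or }\ |h_n^*|\le R-N\nu\ \mbox{ for all }n .
\end{equation}
Indeed, let $h_n^*>R-N\nu$. Then $h_n^*>h_n(0)-r_n(T)$, so $g^*_{n+1}\ge g^*_n$ by~\eqref{taut}. If $g^*_{n+1}>0$, the same argument applies at $n+1,n+2,\dots$, and $h^*$ is unbounded, contrary to~\eqref{tube}. Similarly, $g_n^*<0$ is impossible. Thus $h^*_{n\pm1}=h_n^*$, and by induction $h^*$ is constant. The case $h^*_n<-(R-N\nu)$ is symmetric.

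(1) The sequence $h(T)-h^*$ has period $2q$, and its increments are at most $3\mu$ in modulus by Theorem~\ref{main}. Its oscillation is therefore at most $3\mu q$. By~\eqref{maxpr}, the oscillation of $h(T)$ is at most $2(R-N\nu)_++3\mu q$. On each chain subtract from $h(T)$ the mean of its maximum and minimum. This gives a measurable flux with divergence $g(T)$, bounded by $(R-N\nu)_++\frac32\mu q$. Hence
\[
 \rho(T)\le(\rho(0)-2\pi N)_++3\pi q\le(\rho(0)-T)_++(2+3q)\pi .
\]

(2) Put $H(y,0)=Z(y,0)$ and $H(y,a)=-Z(y,a)$. Adding a constant to $H$ does not change $\dv Z$, so we may assume that $\max H=-\min H=A>0$. The edges of any chain are dense in the set of all edges. Also, $\dv Z$ determines $H$ on almost every chain up to a constant. It follows that $R=\lambda A$, and we can take $Z^0=\lambda Z$.

Fix $\varepsilon>0$. Since the rotation by $2a$ is minimal, there is $K$ such that any $K$ consecutive edges of any chain include one with $H\ge(1-\varepsilon)A$ and one with $H\le-(1-\varepsilon)A$. Let $T<\rho(0)-2\pi$. Then $r_n(T)\le(N+1)\nu<R$, so $h^*$ takes both signs, and the second alternative in~\eqref{maxpr} holds. At an edge of the first kind,
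\[
 h_n(T)-h^*_n\ge(1-\varepsilon)R-(N+1)\nu-(R-N\nu)=-\varepsilon R-\nu .
\]
At an edge of the second kind, $h_n(T)-h^*_n\le\varepsilon R+\nu$. By Theorem~\ref{main}, $|h_n(T)-h_n^*|\le\varepsilon R+\nu+3\mu K$ for all $n$. Therefore
\[
 \rho(T)\le\rho(0)-T+\varepsilon\rho(0)+4\pi+6\pi K .
\]
The remaining values of $T$ are covered by~\eqref{lip}. Since $\rho(0)$ is proportional to $\lambda$ and $K$ does not depend on $\lambda$, the assertion follows.
\end{proof}

For one load, part (1) gives~\eqref{old} with the remainder $O(1/T)$, in agreement with \cite[Section~10.1]{FO}. Part (2) covers the multiples of any trigonometric polynomial state with $g\ne0$. Indeed, for each harmonic $n\ne0$ the equation $\dv Z=g$ is a $2\times2$ system with determinant $\pm(1-e^{2\mathrm{i}na})\ne0$, and for $n=0$ it only requires $\int_Xg=0$.

The convergence in part (2) is not uniform over all states. Take $H=A\cos ny$ with $A$ large and $e^{2\mathrm{i}na}$ very close to $1$. Then $\rho(0)$ is large, but the amplitude is arbitrarily small, and by~\eqref{rule} so are the friction forces. In contrast, Theorem~\ref{main} is uniform in both the state and $a$.

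\subsection{Unbalanced loads}

We call an admissible control \emph{passive} if $u_jv_j\le0$ almost everywhere for each $j$. The dry friction is passive.

\begin{theorem}\label{unbalanced}
Suppose that the loads are not balanced. There are a state $\varphi$ of finite amplitude and $\varepsilon>0$ such that the following holds for all large integers $N$. The state $g(0)=N\varphi$ can be stopped at time $2\pi N$, but under every passive control
\[
 \|g(t)\|_1\ge\varepsilon N\qquad\mbox{for }0\le t\le2\pi N(1+\varepsilon).
\]
\end{theorem}

\begin{proof}
Take a class $b$ with $\Delta=M-2M_b>0$. Choose an arc $J$ that is disjoint from $J+2c-2c'$ for all distinct classes $c,c'$. Put
\[
 P=J\times\{+\},\qquad Q_c=(2c-J)\times\{-\},\qquad B=P\cup\bigcup_{c\ne b}Q_c .
\]
The sets $Q_c$ are pairwise disjoint, and the edges of class $c$ join $P$ to $Q_c$. Define a flux $Z$ that carries the amount $M_c$ along an edge of class $c$ in the following cases:
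\begin{itemize}
\item out of $B$, if exactly one end of the edge is in $B$;
\item into $P$, if $c\ne b$ and the edge has an end in $P$;
\item out of $Q_b$, if $c\ne b$ and the edge has an end in $Q_b$.
\end{itemize}
These cases are disjoint: an edge of the second kind has both ends in $B$, and an edge of the third kind has none. The edges from $P$ to $Q_b$ are of the first kind. On all other edges put $Z=0$.

Let $\varphi=-\dv Z$. The flux $NZ$ is admissible for the time $2\pi N$ and stops the state $N\varphi$. We have $\varphi=-\Delta$ on $P$ and $\varphi=\Delta$ on $Q_b$. The number $K=\int_B\varphi$ is the total capacity per period of the edges of the first kind.

Consider a passive control, and put $n=\lfloor N\Delta/2M\rfloor$. The value at a site changes by at most $M$ per period. During the first $n$ periods, every action on an edge between $P$ and $Q_b$ therefore has
\[
 \eta_j-\xi_j\ge2N\Delta-2nM\ge N\Delta>\mu ,
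\]
provided that $N$ is large. By~\eqref{velocity}, $v_j<0$, so $u_j\ge0$. These actions carry nothing out of $B$, and their total capacity is $nM_b|J|$. Let $N'=\lceil(1+\varepsilon)N\rceil$. For $t\le2\pi N'$ we obtain
\[
 \int_Bg(t)\ge NK-\big(N'K-nM_b|J|\big)\ge nM_b|J|-(\varepsilon N+1)K .
\]
If $\varepsilon(K+1)<\Delta M_b|J|/2M$, this is at least $\varepsilon N$ for large $N$.
\end{proof}

Corollary~\ref{compare} and Theorem~\ref{unbalanced} give a criterion. The dry friction brings all states that can be stopped to a fixed bounded amplitude, in at most $1+o(1)$ times the minimum stopping time, if and only if the loads are balanced.

\subsection{Strings with ends}

\begin{corollary}\label{ends}
Consider the equation $f_{tt}=f_{xx}+u\delta(x-x_0)$, $|u|\le\mu$, on a segment $[0,\ell]$, where $0<x_0<\ell$ and each end is fixed or free. Then~\eqref{new} holds for every initial state of finite energy and every $T\ge0$.
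\end{corollary}

\begin{proof}
Extend $f$ evenly across a free end and oddly across a fixed end. For ends of the same type we get a closed string of length $2\ell$ with loads at $\pm x_0$. For ends of different types we get a closed string of length $4\ell$ with loads at $\pm x_0$ and $2\ell\pm x_0$. All strengths equal $\mu$, so the loads are balanced. Scaling $x$, $t$ and $f$ by a common factor makes the length $2\pi$ and preserves slopes, velocities and strengths.

The signed reflections generate a finite group that preserves the equation, the energy and the law~\eqref{friction}. By uniqueness, the motion under the dry friction and the best state are invariant under this group. Averaging a control over the group shows that the best state is reached by an invariant control. Hence it is also the best state for the segment, and Theorem~\ref{main} applies.
\end{proof}

\section{Exact minimum time for one load}\label{sec:exact}

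The dry friction need not stop the string exactly \cite[Section~10.2]{FO}. In the setting of \cite{FO,LO} a related law does so in the minimum time. Let $m=1$, $x_1=0$, $\mu_1=1$, and let the initial state be even. For $y\in[0,2\pi)$ put
\[
 G(y)=f_0'(y)+f_1(y),\qquad n=n_T(y)=\#\{k\in\Z:\ k\ge0,\ y+2\pi k<T\},
\]
and let
\[
 I=-\frac1{2\pi}\int_0^{2\pi}\big(f_0(y)+yG(y)\big)\,dy .
\]
We use the impedance-matched damper, saturated and taken relative to a reference velocity $V(t)$:
\begin{equation}\label{matched}
 u=-\sat_1\big(2(v-V(t))\big).
\end{equation}

\begin{theorem}\label{exact}
Under these assumptions the following statements hold for every $T\ge0$.
\begin{enumerate}
\item The motion can be stopped at time $T$ if and only if $|G|\le n_T$ almost everywhere. In this case the law~\eqref{matched} with $V=0$ stops it by time $T$.
\item A state with $f_x=0$ and $f_t=c$, where $c\in\R$, can be reached at time $T$ if and only if $|G-c|\le n_T$ almost everywhere. In this case the law~\eqref{matched} with $V=c$ reaches it.
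\item The complete stop $f=f_t=0$ is possible at time $T$ if and only if $|G|\le n_T$ almost everywhere and
\begin{equation}\label{stop}
 \int_0^{2\pi}\sum_{k=1}^{n-1}\max\{G-k,\,k-n\}\,dy\ \le\ I\ \le\ \int_0^{2\pi}\sum_{k=1}^{n-1}\min\{G+k,\,n-k\}\,dy .
\end{equation}
In this case it is achieved by the law~\eqref{matched} with
\begin{equation}\label{reference}
 V(t)=\sat_{\lceil(T-t)/2\pi\rceil-1}(\beta),\qquad0\le t<T,
\end{equation}
where the constant $\beta$ depends on $T$ and on the initial state.
\end{enumerate}
In each problem, with $c$ free in {\rm(2)}, the set of $T$ satisfying the condition is empty or has a least element, which is the minimum time.
\end{theorem}

\begin{proof}
For even states $\eta=-\xi$, so $v=\xi+u/2$. The function $u\mapsto u+\sat_1(2\xi+u-2V)$ is strictly increasing and vanishes at $\sat_1(V-\xi)$. Hence~\eqref{matched} is equivalent to $u=\sat_1(V-\xi)$, and defines a unique motion as in Theorem~\ref{existence}.

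Let $G_k(y)$ be the value at the site $(y,+)$ after $k$ actions. Admissible controls on $[0,T)$ correspond to measurable families $G_0=G,G_1,\dots,G_n$ with $|G_{k+1}-G_k|\le1$. The motion is stopped at time $T$ exactly when $G_n=0$ almost everywhere. This forces $|G|\le n$ and
\begin{equation}\label{envelope}
 \max\{G-k,\,k-n\}\le G_k\le\min\{G+k,\,n-k\}.
\end{equation}

Conversely, let $|G|\le n$. Under \eqref{matched} and \eqref{reference},
\begin{equation}\label{recursion}
 G_{k+1}=G_k+\sat_1\big(\sat_{n-k-1}(\beta)-G_k\big).
\end{equation}
Each step either lands at a point of $[-(n-k-1),\,n-k-1]$ or moves by one towards it. By induction $|G_k|\le n-k$, so $G_n=0$ for every $\beta$. Taking $\beta=0$ proves (1). Applying (1) to $f-ct$ proves (2).

To prove (3), note that $\frac{d}{dt}\int_\T f\,dx=\int_\T g(y,+;t)\,dy$. The site $(y,+)$ carries the value $G$ for the time $y$, and each of the values $G_1,\dots,G_{n-1}$ for the time $2\pi$. So for any control with $G_n=0$, the final constant displacement is
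\[
 f(T)=-I+\int_0^{2\pi}\sum_{k=1}^{n-1}G_k\,dy .
\]
By~\eqref{envelope}, condition~\eqref{stop} is necessary.

Under~\eqref{recursion} the last integral is a continuous function of $\beta$, by bounded convergence. For $\beta\ge T/2\pi$ the recursion reads $G_{k+1}=\min\{G_k+1,\,n-k-1\}$, so all $G_k$ equal the upper bounds in~\eqref{envelope}. For $\beta\le-T/2\pi$ they equal the lower bounds. If~\eqref{stop} holds, some intermediate $\beta$ therefore gives $f(T)=0$.

Finally, each terminal manifold is a closed subspace invariant under the free motion. Suppose that it is reached at times $T_k\downarrow T$. Extend the corresponding controls by zero to $[0,T_1]$ and take a weak limit point. It is an admissible control that vanishes after $T$ and puts the state on the manifold at time $T_1$, hence already at time $T$.
\end{proof}

The elementary criterion in (1) is implicit in \cite[Example~1]{LO}. The law $u=-\sat_1(2v)$ depends neither on $T$ nor on the initial state, so it is an exactly time-optimal feedback for stopping the motion. Up to time reversal, part (3) solves exactly the problem solved asymptotically in \cite{LO}.

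\section{Conclusion}\label{sec:conclusion}

The optimality of the dry friction found in \cite{FO} does not depend on the symmetry of the state, and it holds in a stronger form: the whole state stays within a bounded distance of the best reachable one. The deciding condition is the balance of the loads. When it fails, fast damping of some states requires a load to supply energy to the string for a part of the time.

We have not determined the best constant in Theorem~\ref{main}, which lies between $1/2$ and $3$. Nor have we constructed a feedback that stops the string exactly in the minimum time when there are several loads.

\end{document}
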